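# Gradients Worth Skipping: Faster than Accelerated SVRG for Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance-reduced methods fit an $\ell_2$-regularized linear predictor to $n$ examples in $d$ dimensions in time $\tilde O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$, where $\kappa$ is the condition number. This is optimal for methods that only see gradients. We show that a first-order method with access to the data can be polynomially faster.

For every smooth convex loss, including the logistic loss, we replace $\sqrt{n\kappa}$ by $n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}$. If the solution has $k$ support vectors, we replace it by $\sqrt{k\kappa}$, in any dimension and with no margin or non-degeneracy assumption. Both results come from one algorithm. It keeps a stale gradient for each example, uses a sketch to find those that must be recomputed, and takes clipped stochastic steps that keep the number of recomputations small.

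## 1 Introduction

We study the running time needed to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^Tx)+\frac\mu2\|x\|^2. \tag{1}$$

Here $\|a_i\|\le1$, each $\phi_i$ is convex with an $L$-Lipschitz derivative, and $\kappa=L/\mu$. Ridge regression, logistic regression and smoothed support vector machines all have this form.

SAG [1], SVRG [2] and SAGA [3] need $O(n+\kappa)$ gradients per digit of accuracy. Acceleration lowers this to $O(n+\sqrt{n\kappa})$ [4, 5], which matches the lower bound for general finite sums [6]. Many of these evaluations look unnecessary, because an example on a flat part of its loss returns the same gradient every time. Babanezhad et al. [7] observed large gains from skipping such examples in SVRG, but their skipping rule is a heuristic. Shrinking [8] is also heuristic, and safe screening [9] can discard an example only once it is provably away from the margin.

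Faster methods are known in special cases. For least squares, Agarwal et al. [10] replace $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$, and Jain et al. [11] give a streaming analogue. Extensions to other losses [10, 12] depend on the ratio of the largest to the smallest curvature of the loss. That ratio is infinite for the logistic and Huberized hinge losses. Second-order and cutting-plane methods reduce the dependence on $\kappa$, but have much more expensive iterations (§7).

In this work we give a lazy variance-reduced method (§2) and bound its running time in terms of how flat the losses are near the iterates (§3). We use this to improve the $\sqrt{n\kappa}$ term for all smooth losses whenever $d\ll n\ll\kappa$ (§4). We then replace $n$ in that term by the number of support vectors (§5). To our knowledge, these are the first such bounds for a first-order method. Finally, we show that no method of the SVRG type can obtain either bound by skipping gradients alone (§6).

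## 2 Notation and Lazy Algorithm

Time is counted in real arithmetic operations on dense vectors. Evaluating $\phi_i$, $\phi_i'$ or an elementary function, rounding, and drawing a random scalar each cost $O(1)$. The notation $\tilde O$ hides powers of $\log n$, $\log\kappa$ and $\log\log(1/\epsilon)$. The letter $C$ denotes absolute constants.

By enlarging $L$ we may assume $\kappa\ge n$. Multiplying (1) by $n/L$ gives

$$F(x)=\sum_{i=1}^n\phi_i(a_i^Tx)+\frac\lambda2\|x\|^2,\qquad \lambda=\frac n\kappa\le1,$$

where each $\phi_i'$ is now 1-Lipschitz. We write $x^*$ for the minimizer and $F^*=F(x^*)$.

The method runs in phases. Each phase works on a surrogate

$$\Phi(x)=\sum_{i=1}^n\psi_i(a_i^Tx)+\frac\lambda2\|x\|^2,$$

where the $\psi_i:\mathbb R\to\mathbb R$ are convex and possibly non-smooth. We write $\psi_i'$ for the right derivative and $\Phi^*$ for the minimum value. A phase receives a point $x_0$, a bound $\Delta\ge\Phi(x_0)-\Phi^*$ and a budget $N$. Set

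$$\nu=\Delta/N,\qquad R=\sqrt{2\Delta/\lambda},\qquad B=\{x:\|x-x_0\|\le R\}.$$

By strong convexity, $B$ contains the minimizer of $\Phi$. The *local radius* of example $i$ at margin $u$ is

$$s_i(u)=\max\{s\in[0,2R]:\ \psi_i(u+s)+\psi_i(u-s)-2\psi_i(u)\le\nu\}.$$

It measures how far the margin can move before the loss bends noticeably. Let $\ell$ be an integer such that

$$N\le2^\ell\quad\text{and}\quad s_i(u)\ge2R\,2^{-\ell}\ \text{ for all } i,u, \tag{2}$$

and put $J=\ell+13$.

The method keeps a fast iterate $z$ and a slow iterate $y$. To *refresh* example $i$, we set

$$\bar u_i=a_i^Ty,\qquad \alpha_i=\psi_i'(\bar u_i),\qquad c_i=4\nu/r_i,$$

where $r_i$ is the largest number of the form $2R\,2^{-j}$ not exceeding $s_i(\bar u_i)$. We then update $g=\sum_i\alpha_ia_i$ and $\bar c=\sum_ic_i$. Below, $\operatorname{clip}(v,c)$ is the projection of $v$ onto $[-c,c]$.

> **Algorithm 1: one phase of the lazy method**
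>
> Set $y_0=z=x_0$ and $\tau=0$, and refresh every example. For $t=1,2,\dots$, while $\tau<1000$:
>
> 1. Set $w_t=\arg\min_{x\in B}\ \langle g,x\rangle+\frac\lambda2\|x\|^2+\frac{\lambda N}2\|x-z\|^2$.
> 2. Let $h_t$ be the largest of $\frac1N,\frac1{2N},\frac1{4N},\dots$ with $h_t|a_i^T(w_t-y_{t-1})|\le r_i/4$ for all $i$.
> 3. Sample $i$ with probability $c_i/\bar c$, and set $p=\frac{\bar c}{c_i}\operatorname{clip}\big(\psi_i'(a_i^Tw_t)-\alpha_i,\ c_i\big)\,a_i$.
> 4. Set $z\leftarrow(1-Nh_t)z+Nh_t\big(w_t-\frac p{\lambda N}\big)$, $\ y_t=w_t+e^{-h_t}(y_{t-1}-w_t)$ and $\tau\leftarrow\tau+h_t$.
> 5. For each $j\ge0$ such that $2^j$ divides $t$, list the examples with $|a_i^T(y_t-y_{t-2^j})|>r_i/(8J)$. Then refresh all listed examples at $y_t$.
>
> Return $\bar y=\big(x_0-y_{\rm last}+\sum_th_tw_t\big)/\tau$.

Steps 2 and 5 refer to all examples, but they do not scan the data. They search a tree of random linear combinations of the $a_i$ (Appendix A.3).

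Several ingredients have earlier sources. The gradient table is that of SAG and SAGA, and triggered updates appear in lazily aggregated gradient methods [13]. Taking gradients at a running average follows [14, 15]. Finding changed coordinates with a heavy-hitter sketch over dyadic time windows comes from interior-point methods [16, 17], and related sketches are used for matrix games in [18]. The new part is the coupling of clipping to the local radius, together with the potential argument that bounds the number of refreshes.

## 3 Convergence with Local Radii

The cost of a phase is governed by

$$W(x)=\sum_{i=1}^n\frac1{s_i(a_i^Tx)}.$$

**Proposition 1.** *Let $C_0=10^5$. Suppose that (2) holds, that $N\ge C_0n\ell$, and that*

$$N^3\ \ge\ \frac{C_0\Delta}{\lambda}\cdot\frac{W(x)^2}{1+(\Phi(x)-\Phi^*)/\Delta}\qquad\text{for all }x\in B. \tag{3}$$

*Then, with probability at least $2/3$, Algorithm 1 runs in time $O(Nd\,\ell^4)$ and returns a point with $\Phi(\bar y)-\Phi^*\le\Delta/50$.*

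The proof is in Appendix A. The clipped step pushes back whenever $y$ moves toward a bend in a loss, so such motion is paid for by the decrease in the objective. Motion away from a bend increases $\log s_i$, which has a bounded range. Together these bound the total distance travelled by the margins, measured in local radii, by $O(N)$.

Taking $\psi_i=\phi_i$ gives $s_i\ge\sqrt\nu$, and (3) holds with $N=O(\sqrt{n\kappa})$. So the method recovers the accelerated rate up to logarithms. The next two sections choose surrogates with a much smaller $W$.

## 4 General Smooth Losses

We replace each $\phi_i$ by its piecewise-linear interpolant on an independently shifted grid. This concentrates the curvature at the grid points. A point $x$ has only $d$ degrees of freedom, so it cannot place many more margins near grid points than chance would.

**Proposition 2.** *Given problem (1), a point $x^0$ and $\epsilon\in(0,1/4)$, a randomized algorithm finds $x$ with*

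$$f(x)-f(x^*)\le\epsilon\,[f(x^0)-f(x^*)] \tag{4}$$

*with probability at least $0.99$, in time*

$$\tilde O\Big(d\,\big(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa}\big)\log(1/\epsilon)\Big).$$

The proof is in Appendix B. It assumes nothing about the distribution of the data, higher derivatives, or lower bounds on the curvature of the loss.

Measured in passes through the data, the cost falls from $(\kappa/n)^{1/2}$ to

$$(\kappa/n)^{1/3}+\sqrt{d/n}\,(\kappa/n)^{1/2}.$$

Once $\kappa\ge n^4/d^3$, every smooth loss attains the least-squares rate of [10].

The result also applies to the non-smooth SVM. The Huberized hinge with threshold $\epsilon$ is within $\epsilon/4$ of the hinge and has $L=1/(2\epsilon)$. So additive accuracy $\epsilon$ costs

$$\tilde O\Big(d\,\big(n+n^{2/3}(\mu\epsilon)^{-1/3}+\sqrt{d/(\mu\epsilon)}\big)\Big),$$

compared with $\tilde O\big(d(n+\sqrt{n/(\mu\epsilon)})\big)$ in [4].

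## 5 Few Support Vectors

Now suppose $\phi_i\ge0$. As in [7], example $i$ is a *support vector* if $\phi_i(a_i^Tx^*)>0$. Here the surrogate scales down small losses exponentially, so that examples with small loss have large radii.

**Proposition 3.** *Suppose the losses are non-negative and there are at most $k\ge1$ support vectors. A randomized algorithm that is not given $k$ achieves (4) with probability at least $0.99$, in time*

$$\tilde O\Big(d\,\big(n+\sqrt{k\kappa}\big)\log(1/\epsilon)\Big).$$

The proof is in Appendix C. The dimension may exceed $n$, and the other $n-k$ examples may lie exactly on the edge of the flat region. The bound holds from an arbitrary starting point, with no separate identification stage.

The time is nearly linear in $nd$ for all $\kappa\le n^2/k$. The guarantee for accelerated SVRG is nearly linear only for $\kappa=\tilde O(n)$.

## 6 Limits of Skipping Gradients

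Access to the data is needed for these results. Define a *span method* to be a possibly randomized method with the following properties. It starts at $0$, it sees only values and gradients of the functions $\phi_i(a_i^Tx)$, and it keeps its queries and output in the span of the gradients seen so far. This class includes SVRG, its accelerated versions, and the skipping rule of [7].

**Proposition 4.** *Let $1\le T\le n/2$ be an integer and let $\kappa=4nT^2$. There is a random instance with $d=T$ and at most $T$ support vectors on which every span method needs $\sqrt{n\kappa}/8$ evaluations in expectation to reach (4) with $\epsilon<1/(4T)$.*

The proof, in Appendix D, is a simple form of the hidden-chain construction of Carmon et al. [19]. For $T\approx n^{1/3}$ the lower bound is of order $n^{4/3}$, while Proposition 3 uses $\tilde O(n)$ vector operations.

## 7 Runtime Comparison

The table omits logarithmic factors.

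| Method | Losses | Time |
|---|---|---|
| SVRG [2] | smooth | $d(n+\kappa)$ |
| Accelerated methods [4, 5] | smooth | $d(n+\sqrt{n\kappa})$ |
| Leverage-score sampling [10] | quadratic | $d(n+\sqrt{d\kappa})$ |
| **Proposition 2** | smooth | $d(n+n^{2/3}\kappa^{1/3}+\sqrt{d\kappa})$ |
| **Proposition 3** | smooth, $k$ support vectors | $d(n+\sqrt{k\kappa})$ |

Other methods are preferable when $\kappa$ is very large or $d$ is very small.

- Cutting-plane methods use $\tilde O(nd)$ component gradients. Dong et al. [20] use fewer when each component involves few coordinates.
- Interior-point methods solve tall linear programs in time $\tilde O(nd+d^{2.5})$ [17]. They solve empirical risk problems with suitable barriers in roughly the time of one $n\times n$ matrix product [21].
- Ball acceleration [22] solves logistic regression with $\tilde O(\|x^*\|^{2/3})$ linear systems, each of which costs at least one pass.

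## 8 Discussion

The $\sqrt{n\kappa}$ barrier does not apply to the running time of linear prediction. One lazy method benefits from both low dimension and few support vectors, and gives a worst-case justification for skipping gradients.

The results have limits. The method stores $\tilde O(nd)$ numbers and does not exploit sparse features. We have not optimized constants or logarithms, and we report no experiments. We also fall short of the rate $d(n+\sqrt{d\kappa})$ for all smooth losses when $\kappa<n^4/d^3$. Whether the term $n^{2/3}\kappa^{1/3}$ can be removed remains open.

## Appendix A. Proof of Proposition 1

We first study a single example, then bound the error and the movement of the margins, and finally bound the running time. Until A.3, steps 2 and 5 are taken to be exact.

### A.1 A single example

We drop the index $i$. Let $\sigma$ be the second-derivative measure of $\psi$, so that

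$$\Gamma(u,s):=\psi(u+s)+\psi(u-s)-2\psi(u)=\int(s-|v-u|)_+\,\sigma(dv). \tag{5}$$

**Lemma 1.** *The function $s(\cdot)$ is 1-Lipschitz. Suppose it is differentiable at $u$ and $s=s(u)<2R$. Put $\sigma^+=\psi'(u+s)-\psi'(u)$ and $\sigma^-=\psi'(u)-\psi'(u-s)$. Then*

$$\frac{\nu\,(1\mp s'(u))}{2s}\le\min\Big\{\sigma^\pm,\frac\nu s\Big\}.$$

*Proof.* By (5), $\Gamma(v,s-|u-v|)\le\Gamma(u,s)$ whenever $|u-v|\le s$. This gives the Lipschitz bound.

Near $u$ we have $\Gamma(v,s(v))=\nu$. Both maps $v\mapsto v\pm s(v)$ are non-decreasing, so we may take right derivatives at $u$. This gives $(1+s')\sigma^+=(1-s')\sigma^-$, and hence

$$(1\mp s')(\sigma^++\sigma^-)=2\sigma^\pm.$$

Equation (5) gives $\sigma^++\sigma^-\ge\nu/s$, so $1\mp s'\le2s\sigma^\pm/\nu$. Finally, $1\mp s'\le2$. ∎

Let $\bar u,\alpha,r,c$ be the stored values of the example. Its *zone* is the interval $|u-\bar u|\le r/2$. Since $r\le s(\bar u)<2r$ and $\Gamma(\bar u,r)\le\nu$, Lemma 1 and (5) show that every $u$ in the zone satisfies

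$$r/2\le s(u)\le3r,\qquad|\psi'(u)-\alpha|\le2\nu/r=c/2. \tag{6}$$

Define a convex model $m$ by

$$m(\bar u)=\psi(\bar u),\qquad m'=\alpha+\operatorname{clip}(\psi'-\alpha,c).$$

Then $m\le\psi$ everywhere, and $m=\psi$ on the zone.

**Lemma 2.** *For almost every $u$ in the zone and every $v$ with $|v-u|\le2R$,*

$$\Big(\psi'(u)-\frac{\nu s'(u)}{2s(u)}\Big)(v-u)+\frac{\nu|v-u|}{2s(u)}\ \le\ m(v)-\psi(u)+\nu.$$

*Proof.* Take $u$ at which $s$ is differentiable, and let

$$E=m(v)-\psi(u)-\psi'(u)(v-u)\ge0.$$

If $s(u)=2R$, then $s'(u)=0$ and $|v-u|/s(u)\le1$, so the claim holds.

Otherwise suppose $v\ge u$, and put $\theta=\min\{\sigma^+,\nu/s\}$. By (6), $\theta\le c/2$ and $\psi'(u)+\theta\le\alpha+c$. Therefore $m'\ge\psi'(u)+\theta$ to the right of $u+s$. Using Lemma 1,

$$E\ge\theta(v-u-s)\ge\theta(v-u)-\nu\ge\frac{\nu(1-s')}{2s}(v-u)-\nu.$$

This is the claim. The case $v<u$ is the same, with $\sigma^-$ and $1+s'$. ∎

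### A.2 Error and movement

Extend $y$ to continuous time by letting $\dot y=w_t-y$ during step $t$, which lasts $h_t$. The path stays in $B$, and $\bar y$ is its time average. The total time lies in $[1000,1001]$.

By (2), any $h\le2^{-\ell-2}$ passes the test in step 2. Hence $h_t\ge2^{-\ell-3}$, and there are fewer than $2^J$ steps.

**Lemma 3.** *Throughout each step, $a_i^Ty$ lies in the zone of example $i$.*

*Proof.* Consider the start of step $t+1$, and suppose $i$ was last refreshed at $y_{t_0}$. The interval $[t_0,t]$ splits into at most $2J$ dyadic windows. Each was tested in step 5 with the present $r_i$, and none listed $i$. Therefore $|a_i^Ty_t-\bar u_i|\le r_i/4$. By step 2, the next step moves the margin by at most $r_i/4$. ∎

Define the accumulated error and the total movement by

$$I=\int\big(\Phi(y)-\Phi^*\big)\,d\tau,\qquad V=\int\sum_i\frac{|a_i^T\dot y|}{s_i(a_i^Ty)}\,d\tau.$$

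**Lemma 4.** *We have $\mathbb EI\le3\Delta$ and $\mathbb EV\le6N$.*

*Proof.* We use the non-negative potential

$$P(y)=\Phi(y)-\Phi^*+\frac\nu2\sum_i\log\frac{2R}{s_i(a_i^Ty)}.$$

Fix a step, write $w=w_t$ and $h=h_t$, and let

$$M(x)=\sum_im_i(a_i^Tx)+\frac\lambda2\|x\|^2\ \le\ \Phi(x).$$

During the step, each margin is either constant or moves monotonically with non-zero speed. So the inequality of Lemma 2 holds at almost every time with $u=a_i^Ty$ and $v=a_i^Tw$; it is trivial when $u=v$. Summing over $i$ and using convexity of $\|\cdot\|^2$ gives

$$\dot P+\frac\nu2\dot V\le M(w)-\Phi(y)+n\nu. \tag{7}$$

Next we bound $M(w)$. Let $\hat x$ minimize $\Phi$, and write $M=M_0+Q$ with $M_0(x)=\langle g,x\rangle+\frac\lambda2\|x\|^2$. Then $Q$ is convex. Conditionally on the past, $\mathbb Ep\in\partial Q(w)$ and $\|p\|\le\bar c$.

The optimality of $w$ in step 1 gives

$$M_0(w)-M_0(\hat x)\le\tfrac{\lambda N}2\big(\|z-\hat x\|^2-\|w-\hat x\|^2\big).$$

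For $\tilde z=w-p/(\lambda N)$, expanding the square gives

$$Q(w)-Q(\hat x)\le\tfrac{\lambda N}2\big(\|w-\hat x\|^2-\mathbb E\|\tilde z-\hat x\|^2\big)+\frac{\bar c^2}{2\lambda N}.$$

The new iterate is $z^+=(1-Nh)z+Nh\tilde z$, where $Nh\le1$ and $h$ is fixed before $p$ is drawn. We add the two inequalities, multiply by $h$, and use convexity of $\|\cdot\|^2$ and $M(\hat x)\le\Phi^*$. This yields

$$h\big(M(w)-\Phi^*\big)\le\tfrac\lambda2\big(\|z-\hat x\|^2-\mathbb E\|z^+-\hat x\|^2\big)+\frac{h\bar c^2}{2\lambda N}. \tag{8}$$

By (6), $\bar c\le12\nu W(y)$ at every time in the step. Condition (3) therefore gives

$$\frac{\bar c^2}{2\lambda N}\le\frac{72}{C_0}\big(\Delta+\Phi(y)-\Phi^*\big).$$

Now integrate (7), insert (8), and sum over the steps, whose number is bounded. Initially $P(x_0)\le\Delta+\nu n\ell/2$ and $\frac\lambda2\|x_0-\hat x\|^2\le\Delta$. Since $\nu n\ell\le\Delta/C_0$,

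$$\Big(1-\frac{72}{C_0}\Big)\mathbb EI+\frac\nu2\mathbb EV\le2\Delta+\frac{\nu n\ell}2+1001\Big(n\nu+\frac{72\Delta}{C_0}\Big)\le2.8\,\Delta.\qquad∎$$

By Markov's inequality, with probability at least $3/4$ we have both $I\le20\Delta$ and $V\le60N$. On this event, Jensen's inequality gives $\Phi(\bar y)-\Phi^*\le\Delta/50$.

### A.3 Running time

A *search* for a vector $\xi$ lists all $i$ with $|a_i^T\xi|>r_i$. Put

$$K(\xi)=\sum_i\min\{1,|a_i^T\xi|/r_i\}.$$

**Lemma 5.** *There is a data structure, built in time $O(nd\ell)$, with the following properties. A refresh costs $O(d\ell^2)$. With probability at least $0.95$, every search in the phase is answered exactly in time $O(d\ell^2(1+K(\xi)))$.*

*Proof.* Draw independent vectors $\zeta_i\sim\mathcal N(0,I_q/q)$, with $q=C\ell$. Build a balanced binary tree whose leaves are the examples. At each node $v$ store

$$Z_v=\sum_{i\in v}\zeta_ia_i^T/r_i.$$

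A refresh changes $O(\log n)$ of these matrices.

Fix $\xi$ and the radii. By the $\chi^2$ tail bound, $\|Z_v\xi\|^2$ is within a factor of 2 of $\sum_{i\in v}(a_i^T\xi/r_i)^2$, except with probability $2e^{-\Omega(q)}$.

A search starts at the root, opens a node if $\|Z_v\xi\|^2\ge1/2$, and tests the leaves it reaches exactly. Suppose all estimates are accurate. Then every ancestor of a required leaf is opened. Also, every opened node has $\sum_{i\in v}\min\{1,|a_i^T\xi|/r_i\}\ge1/4$. So each level has at most $4K(\xi)$ opened nodes, which gives the time bound.

To handle adaptivity, consider the ideal run in which all searches are answered exactly. Its radii and search vectors are independent of the $\zeta_i$, and it makes $2^{O(\ell)}$ searches. By a union bound, all its estimates are accurate with probability at least $0.95$. On that event the actual run equals the ideal run, by induction. ∎

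It remains to charge all work to $V$.

*Number of steps.* At most $1001N$ steps have $h_t=1/N$. In any other step, some margin moves by at least $r_i/16$, which adds at least $1/48$ to $V$ by (6). So there are $O(N+V)$ steps. Steps 1, 3 and 4 cost $O(d+\log n)$, using a tree of partial sums for the sampling.

*Step 2.* Try the $O(\ell)$ values $h=2^{-j}/N\ge2^{-\ell-3}$ in increasing order. For each, search for $\xi=4h(w_t-y_{t-1})$, and stop at the first non-empty list. Every value tried is at most $2h_t$. By (6), $K(\xi)$ is then at most 48 times the increase of $V$ in this step.

*Step 5.* Search for $\xi=8J(y_t-y_{t-2^j})$. Let $V_i$ be the contribution of example $i$ to $V$ over this window.

Since $s_i$ is 1-Lipschitz, $\log s_i$ varies by at most $V_i$ over the window. If $V_i\le1$, then (6) at the end of the window shows that $s_i\le9r_i$ throughout it. Hence $|a_i^T(y_t-y_{t-2^j})|\le9r_iV_i$. So, whether or not $V_i\le1$, example $i$ contributes at most $72JV_i$ to $K(\xi)$.

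Windows of equal length do not overlap. Thus the values $K(\xi)$ in step 5 sum to at most $72J^2V$. This also bounds the number of refreshes after initialization.

The total time is $O(d\ell^4(N+V))$. The events of A.2 and Lemma 5 hold together with probability at least $0.7$. This proves Proposition 1. ∎

## Appendix B. Proof of Proposition 2

Suppose $F(x_0)-F^*\le\Delta/2$. We show that one phase halves this bound with constant probability.

Let $D=\min\{n,d\}$, and for a large constant $C_1$ set

$$N=C_1\ell\big(n+n^{2/3}\kappa^{1/3}+\sqrt{D\kappa}\big),\qquad\rho=\max\Big\{\frac nN,\frac D{2n}\Big\},\qquad b=\sqrt{\nu/\rho}.$$

Choose $\ell=O(\log2\kappa)$ so that $2^\ell\ge3N\sqrt\kappa$. We have $\rho\le1/2$, $nb^2\le\Delta$ and $b\le R$.

Draw independent shifts $o_i$ uniformly from $[0,b)$. Let $\psi_i$ be the piecewise-linear interpolant of $\phi_i$ on the grid $o_i+b\mathbb Z$. It is convex and can be evaluated in $O(1)$ time.

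Smoothness gives $0\le\psi_i-\phi_i\le b^2/8$, and it bounds each jump of $\psi_i'$ by $b$. In particular,

$$0\le\Phi-F\le\Delta/8, \tag{9}$$

so $\Phi(x_0)-\Phi^*\le\Delta$.

Let $b\,\delta_i(u)$ be the distance from $u$ to the $i$th grid. By (5), $\Gamma(u,b\delta_i(u))=0$. Also $\Gamma(u,b\rho)\le b^2\rho=\nu$, because at most one grid point contributes. Therefore

$$s_i(u)\ge b\max\{\delta_i(u),\rho\}. \tag{10}$$

Since $b\rho\ge\sqrt\Delta/N$ and $2R\le3\sqrt{\kappa\Delta}$, condition (2) holds.

**Lemma 6.** *With probability at least $0.9$, $W(x)\le Cn\ell/b$ for all $x\in B$.*

*Proof.* The margins depend only on the projection of $x$ onto the span of the $a_i$, which has dimension at most $D$. The projection of $B$ has a $b\rho$-net of size at most

$$(1+2R/(b\rho))^D\le2^{(\ell+1)D}.$$

Let $\eta_j=2^j\rho$ for $0\le j\le\ell$. At a fixed net point, the events $\delta_i\le2\eta_j$ are independent, and each has probability at most $4\eta_j$. Their count $X$ therefore satisfies $\mathbb Ee^X\le e^{7\eta_jn}$. By Markov's inequality and a union bound, with probability at least $0.9$ all these counts are at most $7\eta_jn+CD\ell$.

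Moving to the nearest net point changes each $\delta_i$ by at most $\rho$. So for every $x\in B$ and every $j$,

$$\#\{i:\delta_i(a_i^Tx)\le\eta_j\}\le7\eta_jn+CD\ell.$$

Using (10), $\eta_\ell\ge1$ and $D/\rho\le2n$, we obtain

$$bW(x)\le\sum_{j=0}^\ell\frac2{\eta_j}\big(7\eta_jn+CD\ell\big)=O(n\ell).\qquad∎$$

On the event of Lemma 6, the right side of (3) is at most

$$\frac{C\Delta n^2\ell^2}{\lambda b^2}=C\ell^2\kappa\,nN\rho\le C\ell^2\kappa\,(n^2+DN).$$

This is at most $N^3$ when $C_1$ is large. Proposition 1 and (9) now show that, with probability at least $0.6$, the phase takes time $O(Nd\ell^4)$ and

$$F(\bar y)-F^*\le\Delta/50+\Delta/8\le\Delta/4.$$

To start the phases, note that strong convexity and smoothness give

$$F(x)-F^*\le\frac{\|\nabla F(x)\|^2}{2\lambda}\le(1+\kappa)\big(F(x)-F^*\big). \tag{11}$$

So we may begin with $\Delta=\|\nabla F(x^0)\|^2/\lambda$, and $S=O(\log(\kappa/\epsilon))$ successful phases give (4).

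We run each phase $O(\log S)$ times independently, abort runs that exceed the time bound, and keep the point with the smallest objective. All phases then succeed with probability at least $0.99$. ∎

## Appendix C. Proof of Proposition 3

First assume that $k\le n$ is known. For a phase with parameter $\Delta$, set

$$\Lambda=2+\log n,\qquad\beta=\frac\Delta{50k\Lambda},\qquad G(v)=\int_0^v\min\{1,e^{u/\beta-\Lambda}\}\,du,$$

and let $\psi_i=G\circ\phi_i$. The function $G$ is convex and increasing, so $\psi_i$ is convex. Direct integration gives, for $v\ge0$,

$$v-\beta\Lambda\le G(v)\le v,\qquad G'(v)\le\frac1n+\frac{G(v)}\beta. \tag{12}$$

Let $H(x)$ be the sum of $\psi_i(a_i^Tx)$ over the examples that are not support vectors. These examples have zero loss and zero gradient at $x^*$, so deleting them from $F$ leaves its minimum unchanged. Applying (12) to the support vectors gives the first inequality below, and $\Phi\le F$ gives the second:

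$$\Phi(x)\ge F^*-\frac\Delta{50}+H(x),\qquad\Phi^*\le F^*. \tag{13}$$

Write $\gamma_i(u)=G'(\phi_i(u))$.

**Lemma 7.** *For all $u$ and $x$,*

$$\frac1{s_i(u)}\le\sqrt{\frac{2\Lambda}\beta}+3\sqrt{\frac{\Lambda\gamma_i(u)}\nu},\qquad\sum_i\gamma_i(a_i^Tx)\le50k\Lambda\Big(1+\frac{\Phi(x)-\Phi^*}\Delta\Big).$$

*Proof.* Non-negativity and smoothness give $(\phi_i')^2\le2\phi_i$. The function $\gamma_i$ varies only where $\phi_i\le\beta\Lambda$. It follows that $\log\gamma_i$ is $\sqrt{2\Lambda/\beta}$-Lipschitz.

The derivative $\psi_i'=\gamma_i\phi_i'$ is locally Lipschitz, and almost everywhere

$$\psi_i''\le\gamma_i(1+2\Lambda)\le3\Lambda\gamma_i.$$

So for $s\le\sqrt{\beta/(2\Lambda)}$, equation (5) gives $\Gamma(u,s)\le9\Lambda\gamma_i(u)s^2$. Since $\sqrt{\beta/(2\Lambda)}\le2R$, the first claim follows.

For the second claim, (12) bounds the sum by $k+1+H(x)/\beta$. By (13), $H(x)\le\Phi(x)-\Phi^*+\Delta/50$. ∎

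Take $N=C_1\ell(n+\sqrt{k\kappa})$. By the first part of Lemma 7, condition (2) holds for some $\ell=O(\log2\kappa)$ with $\ell\ge\Lambda$. The Cauchy–Schwarz inequality and $N\ge n$ give

$$W(x)^2\le\frac{4n^2\Lambda}\beta+\frac{18n\Lambda}\nu\sum_i\gamma_i(a_i^Tx)\le\frac{C\Lambda^2knN}\Delta\Big(1+\frac{\Phi(x)-\Phi^*}\Delta\Big).$$

The right side of (3) is therefore at most $C\Lambda^2k\kappa N$. This is at most $N^3$ when $C_1$ is large.

*Linking the phases.* We maintain the invariant $\Phi(x_0)\le F^*+\Delta/2$. By (11), it holds initially with $\Delta=\|\nabla F(x^0)\|^2/\lambda$. By (13), it implies $\Phi(x_0)-\Phi^*\le\Delta$.

A successful phase returns $\bar y$ with $\Phi(\bar y)\le F^*+\Delta/50$. Then (13) gives $H(\bar y)\le\Delta/25$.

The next phase uses $\Delta_+=\Delta/(1+1/\Lambda)$, with corresponding functions $G_+$ and $\Phi_+$. We have $G_+'\le eG'$. Indeed, for $v\le\beta\Lambda$ the exponent grows by at most 1, and for larger $v$ both derivatives equal 1. We use this bound on the examples in $H$, and (12) on the support vectors, to get

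$$\Phi_+(\bar y)\le\Phi(\bar y)+\frac\Delta{50}+(e-1)H(\bar y)\le F^*+\frac\Delta9\le F^*+\frac{\Delta_+}2.$$

So the invariant is preserved. Moreover, (12) gives

$$F(\bar y)-F^*\le\Delta/50+n\beta\Lambda\le n\Delta.$$

Thus $O(\Lambda\log(n\kappa/\epsilon))$ phases give (4). We amplify the success probability as in Appendix B, comparing runs by their value of $\Phi$.

*Unknown $k$.* Try the values $1,2,4,\dots$, capped at $n$. Run each with its own time limit and with target accuracy $\epsilon/(1+\kappa)^2$. Accept a point $x$ if

$$\|\nabla F(x)\|^2\le\frac{\epsilon}{1+\kappa}\|\nabla F(x^0)\|^2.$$

By (11), every accepted point satisfies (4). Also by (11), the first valid guess is accepted with probability at least $0.99$. The search adds a factor $O(\log n)$ to the time. ∎

## Appendix D. Proof of Proposition 4

We use the normalization $F$, for which $\lambda=1/(4T^2)$. Assign the $T$ losses

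$$\tfrac12(1-x_1)_+^2,\qquad\tfrac14(x_{j-1}-x_j)_+^2\quad(2\le j\le T)$$

to distinct uniformly random indices, and let all other losses be zero. Each has the form $\phi_i(a_i^Tx)$ with $\|a_i\|\le1$ and $\phi_i'$ 1-Lipschitz.

The all-ones vector has objective $1/(8T)$. If $x_T=0$, the $T$ positive parts sum to at least 1, so $F(x)\ge1/(4T)$. Since $F(0)=1/2$, reaching (4) with $\epsilon<1/(4T)$ requires $x_T\ne0$.

Say that the method is in stage $j$ when its observed gradients span the first $j-1$ coordinates. It leaves stage $j$ only by evaluating the $j$th loss.

In earlier stages, that loss is indistinguishable from the later losses and the zero losses. So at the start of stage $j$, its index is uniform among $n-j+1\ge n/2$ candidates. All other candidates return zero throughout the stage. Each stage therefore takes at least $n/4$ evaluations in expectation. The total is at least $nT/4=\sqrt{n\kappa}/8$. ∎
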